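# How Long Must a Rollout Be? Sharp Episode Lengths for Optimistic Model-Based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long training episodes must be when an agent learns a $\gamma$-discounted, infinite-horizon task with unknown nonlinear dynamics. The analysis of SOMBRL (Sukhija et al., 2025) lets the episode length grow to $\log N/\log(1/\gamma)$ over $N$ episodes. We show that the Gaussian noise in the system makes much shorter episodes sufficient. For bounded RKHS dynamics, *two transitions per episode* give SOMBRL expected regret $O((\Gamma_N+\log N)\sqrt N)$, where $\Gamma_N$ is the information gain. This also removes a factor $\sqrt{\Gamma_N}$ from the earlier bound. We then add a known linear part to the dynamics and, for smooth stationary kernels such as the rational quadratic, determine the minimax regret exponent as a function of the episode length. For a stable linear part, regret $N^{1/2+o(1)}$ is attainable exactly when an episode accumulates half of the stationary noise covariance. For an integrator, the critical length is $\frac1{16}\log N/\log(1/\gamma)$. For any linear part of spectral radius one, the constant depends only on the largest Jordan block on the unit circle. SOMBRL attains all of these exponents.

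## 1 Introduction

Reinforcement learning (RL) agents are often trained under a time limit and deployed without one. A robot may be reset after a few seconds, although its controller is meant to run indefinitely. The agent must then act well at times that it has never experienced.

The usual theoretical remedy is to lengthen the episodes until discounting makes their unobserved remainder negligible. Sukhija et al. (2025) do this for SOMBRL, which plans with the mean of a Gaussian process (GP) model and an uncertainty bonus. Their $n$-th episode has length $\log n/\log(1/\gamma)$, and they present unbounded growth as a requirement for sublinear regret.

However, the agent needs to know what happens in the *states* reached late, and noise occasionally brings those states forward to the start of an episode. We determine how far repetition can substitute for duration.

**Related Works.** Regret bounds for kernelized dynamics mostly concern episodes that cover the whole task (Kakade et al., 2020; Curi et al., 2020; Flynn et al., 2026). Tu et al. (2022) allow a longer evaluation horizon than training horizon, in linear regression. We know of no earlier characterization of the regret for nonlinear dynamics in terms of the time limit. Table 1 summarizes our results, and Appendix A gives further context.

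**Contributions**

1. For the bounded dynamics of Sukhija et al. (2025), we show that two-step rollouts suffice with any bounded kernel. We also reduce SOMBRL's dependence on the information gain from $\Gamma_N^{3/2}$ to $\Gamma_N$.
2. For a stable linear part, we give the minimax exponent as a ratio of Gramians. It does not depend on the discount factor.
3. For a linear part of spectral radius one, we give the minimax exponent for every logarithmic rollout length. It does not depend on the noise level or the RKHS norm bound. For an integrator, even two-step rollouts give sublinear regret.

**Table 1.** Rollout lengths that give regret $N^{1/2+o(1)}$ for smooth kernels. Here $g=\log(1/\gamma)$, $A$ is the linear part, and $G_t$ is its Gramian.

| | System | Rollout length | Matching lower bound |
|---|---|---|---|
| Sukhija et al. (2025) | $A=0$ or $A=I$ | $\log N/g$ | none |
| Theorem 5.4 | $A=0$ | $2$ | yes |
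| Theorem 5.5 | $\rho(A)<1$ | least $T$ with $G_{T-1}\succeq G_\infty/2$ | yes, if $a_0=0$ in Assumption 5.2 |
| Theorem 5.6 | $A=I$ | $\log N/(16g)$ | yes |
| Theorem 5.6 | $\rho(A)=1$ | $c_m\log N/g$ | yes |

## 2 Problem Setting

The system is
$$x_{t+1}=Ax_t+f^*(z_t)+w_t,\qquad z_t=(x_t,u_t),\qquad x_0=0,$$
with states $x_t\in\mathbb R^d$, actions $u_t\in\mathcal U=[-1,1]^{d_u}$ and independent noise $w_t\sim\mathcal N(0,\sigma^2I)$. The function $f^*$ is unknown. The noise level $\sigma>0$ and the matrix $A$ are known, and the spectral radius satisfies $\rho(A)\le1$. The main model of Sukhija et al. (2025) is $A=0$. Their incremental variant, in which $f^*$ predicts the change of state, is $A=I$.

**Task.** Given a continuous reward $r:\mathbb R^d\times\mathcal U\to[0,1]$ and $\gamma\in(0,1)$, let $J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tr(z_t)$, and let $\pi^*$ be optimal. In episode $n\le N$, the agent chooses a policy $\pi_n$ and observes its first $T$ transitions. As in Sukhija et al. (2025), the regret is measured on the infinite horizon:
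$$R_N=\sum_{n=1}^N\big(J(\pi^*)-J(\pi_n)\big).$$
The minimax regret under time limit $T$ is
$$\mathcal R_N(T)=\sup_r\ \inf_{\text{agent}}\ \sup_{f^*}\ \mathbb E R_N,$$
where $f^*$ ranges over the class in Assumption 5.1. Agents may use randomized, history-dependent policies. Since an agent can discard data, $\mathcal R_N(T)$ is nonincreasing in $T$.

Throughout, $g=\log(1/\gamma)$ and $H=1/(1-\gamma)$. The last observed action is taken at time $s=T-1$.

## 3 Rollout Strategies in Model-Based RL

**Geometric restarts.** Stopping with probability $1-\gamma$ at each step samples the discounted state distribution exactly (Kakade and Langford, 2002). This does not respect a time limit, since the longest of $N$ such rollouts has length about $\log N/g$.

**Truncation.** Treating all rewards after time $T$ as lost costs order $N\gamma^T$. To certify regret $\sqrt N$, this argument needs $T\ge\log N/(2g)-O(1)$.

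**Short rollouts.** We instead compare the state distributions at early and late times. When $f^*=0$, we have $x_t\sim\mathcal N(0,\sigma^2G_t)$. The relevant quantities are
$$G_t=\sum_{j<t}A^j(A^j)^\top,\qquad \kappa(s,t)=\min_{v\ne0}\frac{v^\top G_sv}{v^\top G_tv}.$$
Heuristically, $N$ rollouts cover the ellipsoid $x^\top G_s^{-1}x\le2\sigma^2\log N$. At a later time $t$, the state lies outside it with probability about $N^{-\kappa(s,t)}$. This suggests regret
$$\sqrt N+\max_{t\ge s}\gamma^tN^{1-\kappa(s,t)}.\tag{1}$$
We show that (1) gives the correct exponent. The main difficulty is that the nonlinearity and the policy both change the state distribution, and may trap the state for long periods.

## 4 SOMBRL with Short Rollouts

Before episode $n$, fit a GP with kernel $k$ and noise variance $\sigma^2$ to each coordinate of the observed values $x_{t+1}-Ax_t$. Let $\mu_n$ be the posterior mean, $\sigma_n$ the posterior standard deviation shared by the coordinates, and $K_n$ the kernel matrix. SOMBRL selects
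$$\pi_n\in\arg\max_\pi\ \mathbb E^\pi\sum_{t\ge0}\gamma^t\big(r(z_t')+\lambda_n\sigma_n(z_t')\big),\qquad x'_{t+1}=Ax_t'+\mu_n(z_t')+w_t.\tag{2}$$
With $B$ the norm bound below, we use
$$\lambda_n=\frac{H\sqrt d\,\beta_n}{\sigma},\qquad \beta_n=B+\sqrt{\log\det(I+\sigma^{-2}K_n)+2\log(dN)}.$$
The rewards are bounded and continuous, the transitions are continuous in total variation, and $\mathcal U$ is compact. We may therefore take $\pi_n$ and $\pi^*$ stationary and deterministic. Stationarity matters: the action tested in a state reached early is the action used when that state is reached late.

The policy is executed for $T$ steps. We write $\mathcal S_N(T)=\sup_{r,f^*}\mathbb ER_N$ for this algorithm, so that $\mathcal R_N(T)\le\mathcal S_N(T)$.

## 5 Theoretical Results

The parameters $A,k,B,\sigma,\gamma,d,d_u$ are fixed as $N\to\infty$. The symbol $\lesssim$ hides constants that depend on them.

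### 5.1 Assumptions

**Assumption 5.1 (Bounded RKHS dynamics).** The kernel is continuous, $k(z,z)\le1$, and every coordinate of $f^*$ has RKHS norm at most $B$.

This assumption is always in force. It implies $|f^*|\le b:=B\sqrt d$. For matching bounds we use a second assumption.

**Assumption 5.2 (Smooth stationary kernel).** We have $k(z,z')=\int e^{i\omega\cdot(z-z')}S(\omega)\,d\omega$, where $S$ has finite moments of all orders and $\inf_\omega S(\omega)e^{a|\omega|^2}>0$ for some $a>0$. Let $a_0$ be the infimum of such $a$.

The RBF kernel $e^{-|z-z'|^2/(2\ell^2)}$ has $a_0=\ell^2/2$. Rational quadratic kernels have $a_0=0$, because they mix RBF kernels with arbitrarily small length scales.

For these kernels, the information gain over all of $\mathbb R^d\times\mathcal U$ is linear in the sample size. Like Flynn et al. (2026), we localize it. Let $\Gamma_N$ be the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over kernel matrices of $NT$ points whose states have norm at most
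$$\varrho_N=\Big(b+\sigma\sqrt{2d\log(2dN^2T)}\Big)\sum_{j<T}\|A^j\|.$$
This never exceeds the usual maximum information gain of $NT$ points. Put $\Lambda_N=\Gamma_N+\log N$.

### 5.2 Regret bounds

Define the model error
$$\Delta_n=\max\big\{\sigma_n,\ \min\{1,|\mu_n-f^*|/\sigma\}\big\}\in[0,1].$$
Let $\delta_{n,t}$ and $\varepsilon_{n,t}$ be the expectations of $\Delta_n(z_t)$ and $\Delta_n(z_t)^2$ when $\pi_n$ runs on the true system, given the earlier episodes.

**Lemma 5.3.** For all $T\ge1$ and $N\ge3$, SOMBRL satisfies
$$\mathbb ER_N\lesssim1+\sqrt{\Lambda_N}\sum_{t\ge0}\gamma^t\sum_{n\le N}\mathbb E\delta_{n,t},\qquad \sum_{t<T}\sum_{n\le N}\mathbb E\varepsilon_{n,t}\lesssim T^3\Lambda_N.$$

*Proof Sketch:* We use the confidence interval once, to obtain optimism. Along executed trajectories we bound the actual prediction error through an identity for ridge regression. This avoids the factor $\lambda_n^2$ of the earlier analysis.

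For $T=\lceil\log N/(2g)\rceil$, the lemma already gives regret $\tilde O(\Lambda_N\sqrt N)$. For shorter rollouts, we must bound late errors by early ones.

**Theorem 5.4 (Stable systems, any kernel).** Let $\rho(A)<1$, fix $T\ge2$, and put $\kappa=\kappa(T-1,\infty)$. For every $\alpha\in(0,\frac12]$ with $\alpha<\kappa$,
$$\mathcal S_N(T)=O\big(\Lambda_N^{1/2+\alpha}N^{1-\alpha}\big).$$
In particular, if $A=0$ then $\mathcal S_N(2)=O((\Gamma_N+\log N)\sqrt N)$.

*Proof Sketch:* A bounded nonlinearity does not change the quadratic decay rate of the state density. Hölder's inequality then gives $\delta_{n,t}\lesssim\varepsilon_{n,s}^\alpha$ for all $t\ge1$.

The next theorem shows that the restriction on $\alpha$ is unavoidable.

**Theorem 5.5 (Stable systems, minimax exponent).** In the setting of Theorem 5.4, let Assumption 5.2 hold. Then
$$N^{1-\min\{1/2,\ \kappa+a_0/(2\sigma^2)\}-o(1)}\le\mathcal R_N(T)\le\mathcal S_N(T)\le N^{1-\min\{1/2,\ \kappa\}+o(1)}.$$
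If $a_0=0$, the exponents agree, and $\mathcal R_N(T)=N^{1/2+o(1)}$ if and only if $G_{T-1}\succeq G_\infty/2$.

*Proof Sketch:* We place a small bump just outside the covered ellipsoid. Its sign determines the better action there, and no agent can identify that sign.

Under Assumption 5.2, one-step rollouts force linear regret (Lemma B.8). So for $A=0$, two is the smallest sufficient length.

Now let $\rho(A)=1$, and let $m$ be the size of the largest Jordan block of $A$ with eigenvalue on the unit circle. For $p\in(0,1]$, define
$$\kappa_m(p)=\min_{P\ne0,\ \deg P<m}\frac{\int_0^pP^2}{\int_0^1P^2},\qquad c_m=\max_{0<p\le1}\ p\big(\tfrac12-\kappa_m(p)\big),$$
where $P$ ranges over real polynomials.

**Theorem 5.6 (Spectral radius one).** Let Assumption 5.2 hold and $\rho(A)=1$. Suppose $gT_N/\log N\to c\in[0,\infty)$. Then both $\mathcal R_N(T_N)$ and $\mathcal S_N(T_N)$ equal $N^{1-E_m(c)+o(1)}$, where
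$$E_m(c)=\min\Big\{\frac12,\ \inf_{0<p\le1}\Big(\frac cp+\kappa_m(p)\Big)\Big\}.$$
Thus regret $N^{1/2+o(1)}$ is attainable if and only if $c\ge c_m$. For $A=I$,
$$\mathcal R_N(T_N)=N^{\max\{1/2,\ 1-2\sqrt c\}+o(1)},\qquad c_1=\frac1{16}.$$

*Proof Sketch:* The norm bound confines large values of $f^*$ to boundedly many cells. Erasing the loops of a trajectory through these cells shows that they cannot make distant states much more likely at late times. A Gaussian bridge spends little time in the cells, so they cannot make distant states much less likely at time $s$. This yields (1), and $\kappa(s,t)\to\kappa_m(p)$ when $s/t\to p$.

Finally, even the incremental model does not need growing rollouts for sublinear regret.

**Theorem 5.7 (Integrator, fixed length).** Let $A=I$, let $k$ be the RBF kernel with length scale $\ell$, and fix $T\ge2$. Then
$$Ne^{-(2+o(1))\sqrt{g\,(T-1+\ell^2/(4\sigma^2))\log N}}\le\mathcal R_N(T)\le\mathcal S_N(T)\le Ne^{-(2-o(1))\sqrt{g\,(T-1)\log N}}.$$

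*Proof Sketch:* The rollouts cover a ball of radius about $\sigma\sqrt{2(T-1)\log N}$. The regret is governed by the discounted probability of leaving it.

### 5.3 Selecting $T$

For a scalar stable system, $\kappa=1-A^{2(T-1)}$. With $A=0.99$, the critical length is $T=36$, for every discount factor and noise level.

For a double integrator, a $2\times2$ eigenvalue calculation gives
$$\kappa_2(p)=p\Big(2-3p+2p^2-2(1-p)\sqrt{1-p+p^2}\Big),$$
and numerically $c_2\approx0.22$. The constants $c_m$ are nondecreasing and smaller than $\frac12$. They tend to $\frac12$, because $\kappa_m(p)\le p^{2m-1}$. So truncation is conservative for every chain of integrators, and becomes accurate as the chain grows.

## 6 Conclusion

The rollout length needed for infinite-horizon control is governed by how quickly noise spreads through the linear part of the system. Constant length suffices for stable systems, and an explicit fraction of $\log N/g$ is necessary and sufficient at spectral radius one. Planning with the mean model and an uncertainty bonus attains these limits.

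Our results are asymptotic and concern expected regret. The constants in our proofs grow exponentially with $b^2/\sigma^2$, so they do not justify very short rollouts on nearly deterministic systems. Two cases remain open. For the RBF kernel, Theorems 5.5 and 5.7 leave a gap governed by $\ell^2/\sigma^2$. At spectral radius one, we have not determined the threshold for kernels that do not decay, which allow control authority throughout the state space.

## A Related Work

**Theory of model-based RL.** Kakade et al. (2020) obtain finite-horizon regret $\tilde O(\Gamma_N\sqrt N)$ by optimizing over plausible models. Theorem 5.4 has the same dependence with mean planning and two-step episodes. Bonus-based planning for such dynamics also appears in Song and Sun (2021). Recent work treats linear-quadratic control (Bartos et al., 2026), time-varying dynamics (Iten et al., 2026) and preference feedback (Nabail et al., 2026).

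**Time limits.** Pardo et al. (2018) study bootstrapping at a time limit, Poiani et al. (2023) optimize trajectory lengths for Monte Carlo estimation, and Mandal et al. (2023) treat random episode lengths. Li et al. (2021) compare stationary policies across horizons in finite MDPs and remove cycles from trajectories. Our loop erasure is a continuous-state relative of that argument.

**Covariate shift.** Tu et al. (2022) consider linear regression with covariates from a diagonalizable system of spectral radius at most one. They show that a longer evaluation horizon multiplies the worst-case risk by the ratio of the horizons. In our nonparametric control problem, the Gramian ratio enters the *exponent* of $N$. Rates governed by distribution mismatch are familiar in supervised learning (Kpotufe and Martinet, 2021; Ma et al., 2023). The factor $\frac12$ in Theorem 5.5 is also the classical boundary for Gaussian importance weights to have finite variance.

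## B Proofs

Write $L=\log N$ and $|x|_t^2=x^\top G_t^{-1}x$ for $t\ge1$. Then
$$|x|_t\le|x|,\qquad |x|_t^2\ge\kappa(s,t)|x|_s^2,\qquad \det G_t\le Ct^C,$$
where the last bound uses $\rho(A)\le1$.

Let $\mathbb P_f^\pi$ and $\mathbb E_f^\pi$ refer to policy $\pi$ on the system with nonlinearity $f$. We omit $\pi$ when it is clear. Put $J_h(\pi,f)=\mathbb E_f^\pi\sum_t\gamma^th(z_t)$.

Constants may depend on auxiliary parameters such as $\eta$, and on $T$ where $T$ is fixed. They never depend on $N$, $t$, $r$, $f^*$ or the policy.

### B.1 Properties of the model

**Lemma B.1** (Abbasi-Yadkori, 2012; a consequence of Whitehouse et al., 2023, Theorem 1). With probability at least $1-1/N$, each coordinate of $\mu_n(z)-f^*(z)$ has absolute value at most $\beta_n\sigma_n(z)$, for all $n$ and $z$.

This is the self-normalized confidence bound with regularizer $\sigma^2$, applied to each coordinate with failure probability $1/(dN)$.

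**Lemma B.2.** Under Assumption 5.2, if $T=O(L)$ then $\Lambda_N=N^{o(1)}$. For the RBF kernel, $\Lambda_N=L^{O(1)}$.

*Proof.* Put $n=NT$ and $d'=d+d_u$, and note that $\varrho_N=L^{O(1)}$. Use the features $e^{i\omega\cdot z}\in L^2(S)$. Suppose they all lie within distance $\zeta$ of a subspace of dimension $M$. The kernel matrix is then the sum of two positive semidefinite matrices, one of rank at most $M$ and norm at most $n$, and one of trace at most $n\zeta^2$. Hence
$$2\Gamma_N\le M\log(1+n/\sigma^2)+n\zeta^2/\sigma^2.$$

Cover the domain by balls of radius $\tau\le1$, and expand the features to degree $j-1$ at each center. This gives
$$M\le L^{O(1)}(j/\tau)^{d'},\qquad \zeta\le\frac{\tau^j}{j!}\Big(\int|\omega|^{2j}S\Big)^{1/2}.$$
For the first claim, take $\tau=n^{-1/(2j)}$ with $j$ fixed and arbitrarily large. For the RBF kernel, take $\tau=1$ and $j=\lceil\log n\rceil$. Then $\zeta\le(C/j)^{j/2}\le n^{-1/2}$ for large $n$. ∎

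**Lemma B.3.** Under Assumption 5.2, for every $\zeta>0$ there are $M,D$, independent of $f^*$, with the following property. The set $\{x:\sup_u|f^*(x,u)|>\zeta\}$ is covered by at most $M$ disjoint Borel sets, called *cells*, each of diameter at most $D$.

*Proof.* Consider one coordinate $f$ and put $\zeta'=\zeta/\sqrt d$. By the Riemann–Lebesgue lemma, choose $D$ such that $|k(z,z')|\le\zeta'^2/(2B^2)$ whenever $|x-x'|\ge D/2$.

Suppose $|f(z_i)|>\zeta'$ at $j$ points whose states are $D/2$-separated. Pairing $f$ with $\sum_i\operatorname{sign}(f(z_i))k(z_i,\cdot)$ gives
$$j^2\zeta'^2\le B^2j+j^2\zeta'^2/2.$$
So $j\le2B^2/\zeta'^2$. A maximal separated family yields a cover by balls of radius $D/2$. Combine these covers over the coordinates and make them disjoint. ∎

### B.2 Regret decomposition

*Proof of Lemma 5.3.* We use the simulation argument of Kearns and Singh (2002). Let $\pi$ be stationary and let $h$ take values in $[0,1]$. The value function of $h$ under $f'$ lies in $[0,H]$. The transition laws under $f$ and $f'$ have total variation distance at most $\min\{1,|f-f'|/\sigma\}$. Telescoping along a trajectory under $f$ therefore gives
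$$|J_h(\pi,f)-J_h(\pi,f')|\le H\,J_{\min\{1,|f-f'|/\sigma\}}(\pi,f).\tag{3}$$

On the event of Lemma B.1, apply (3), then (2), then (3) again:
$$\begin{aligned}J(\pi^*)&\le J_{r+\lambda_n\sigma_n}(\pi^*,\mu_n)\le J_{r+\lambda_n\sigma_n}(\pi_n,\mu_n)\\&\le J(\pi_n)+\big(\lambda_n+H(1+\lambda_n)\big)J_{\Delta_n}(\pi_n,f^*).\end{aligned}$$
By a union bound over the noise coordinates, all observed states have norm at most $\varrho_N$ with probability at least $1-1/N$. In that case $\lambda_n\lesssim\sqrt{\Lambda_N}$. The two failure events contribute at most $2H$ to $\mathbb ER_N$. This proves the first claim.

For the second claim, number all transitions $i=1,\dots,NT$ and fix a coordinate, with observations $y_i=f(z_i)+w_i$. Let $\hat f_i$ and $k_i$ be the posterior mean and covariance before observation $i$. Set
$$a_i=f(z_i)-\hat f_i(z_i),\qquad v_i=k_i(z_i,z_i)\le1.$$
With $K$ the full kernel matrix, the ridge regression identity of Zhdanov and Kalnishkan (2013) reads
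$$\sum_i\frac{(a_i+w_i)^2}{\sigma^2+v_i}=y^\top(K+\sigma^2I)^{-1}y=\min_h\Big\{\sum_i\frac{(y_i-h(z_i))^2}{\sigma^2}+\|h\|_k^2\Big\}.$$
It holds for every data sequence. Insert $h=f$ and take expectations. Since $w_i$ is independent of $(a_i,v_i)$,
$$\mathbb E\sum_i\frac{a_i^2}{\sigma^2+v_i}\le B^2+\mathbb E\sum_i\frac{v_i}{\sigma^2+v_i}.$$
The last sum is at most $\sum_i\log(1+v_i/\sigma^2)=\log\det(I+\sigma^{-2}K)$. Its expectation is at most $2\Gamma_N+T\log(1+\sigma^{-2})$, by the bound on the states above. Thus
$$\mathbb E\sum_i(a_i^2+v_i)\lesssim T\Lambda_N.\tag{4}$$

It remains to account for updating only between episodes. Let $i$ belong to episode $n$, and let $j$ range over the earlier transitions of that episode. The GP update formulas give
$$\sigma_n(z_i)^2=v_i+\sum_j\frac{k_j(z_i,z_j)^2}{\sigma^2+v_j},\qquad f(z_i)-\mu_n(z_i)=a_i+\sum_j\frac{k_j(z_i,z_j)(a_j+w_j)}{\sigma^2+v_j}.$$
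We have $k_j(z_i,z_j)^2\le v_j$ and $\mathbb E[v_j(a_j+w_j)^2]\le\mathbb E[a_j^2+\sigma^2v_j]$. By Cauchy–Schwarz, the expected sum over $i$ of the variances and squared errors is at most $CT^2$ times the left side of (4). Summing over coordinates finishes the proof. ∎

By Jensen's inequality, Lemma 5.3 implies that for $t<T$ and $\alpha\in(0,\frac12]$,
$$\sum_{n\le N}\mathbb E(\varepsilon_{n,t}+1/N)^\alpha\lesssim N^{1-\alpha}(T^3\Lambda_N)^\alpha.\tag{5}$$

### B.3 Bounds on the state distribution

Let $q_t$ be the density of $x_t$, for $t\ge1$, under $f^*$ and an arbitrary policy. With $\varphi$ the noise density,
$$q_t(x)=\mathbb E\,\varphi\big(x-Ax_{t-1}-f^*(z_{t-1})\big).\tag{6}$$

**Lemma B.4.** Fix $\eta\in(0,1)$.

1. If $\rho(A)<1$, then $q_t(x)\lesssim e^{-(1-\eta)|x|_t^2/(2\sigma^2)}$.
2. Under Assumption 5.2, $q_t(x)\lesssim e^{\eta t}e^{-(1-\eta)|x|_t^2/(2\sigma^2)}$.
3. For fixed $s\ge1$, $q_s(x)\gtrsim e^{-(1+\eta)|x|_s^2/(2\sigma^2)}$.

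*Proof.* For the upper bounds, we find $n_t,b_t$ such that, for all $\theta\in\mathbb R^d$,
$$\mathbb Ee^{\theta\cdot x_t}\le n_t\exp\Big(\tfrac{\sigma^2}2\theta^\top G_t\theta+b_t\sqrt{\theta^\top G_t\theta}\Big).\tag{7}$$
Since $\varphi(y)\lesssim e^{\sigma^2|\theta|^2/2-\theta\cdot y}$, equation (6) gives $q_t(x)\lesssim e^{-\theta\cdot x}\mathbb Ee^{\theta\cdot x_t}$. Choosing $\theta=G_t^{-1}x/\sigma^2$ and using $2b_t|x|_t\le b_t^2/\eta+\eta|x|_t^2$ then yields
$$q_t(x)\lesssim n_t\,e^{b_t^2/(2\sigma^2\eta)}\,e^{-(1-\eta)|x|_t^2/(2\sigma^2)}.\tag{8}$$

*Part 1.* The state differs from $\sum_{j<t}A^{t-1-j}w_j$ by a vector of norm at most $b\sum_{j\ge0}\|A^j\|$. Since $G_t\succeq I$, (7) holds with $b_t$ equal to this constant and $n_t=1$.

*Part 2.* Take the cells of Lemma B.3 with $\zeta=\sigma\eta$. We erase loops from the trajectory, starting from $t_0=0$. Given $t_i<t$, define $j_i$ as follows.

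- If $x_{t_i}$ lies in no cell, put $j_i=t_i$.
- Otherwise, let $j_i$ be the last time before $t$ at which the trajectory is in the same cell as $x_{t_i}$.

Set $t_{i+1}=j_i+1$. The procedure reaches $t$ after $t'\le t$ steps, and
$$x_{t_{i+1}}=Ax_{t_i}+w_{j_i}+\xi_i,\qquad \xi_i=A(x_{j_i}-x_{t_i})+f^*(z_{j_i}).$$
In the first case, $|\xi_i|\le\zeta$. The second case occurs at most once per cell, and then $|\xi_i|\le\|A\|D+b$. Hence
$$\sum_i|\xi_i|^2\le b_t^2:=\zeta^2t+M(\|A\|D+b)^2.$$

Let $\mathcal J=\{j_0,\dots,j_{t'-1}\}$ and $Y_{\mathcal J}=\sum_{i<t'}A^{t'-1-i}w_{j_i}$. Cauchy–Schwarz and $G_{t'}\preceq G_t$ give
$$\theta\cdot x_t\le\theta\cdot Y_{\mathcal J}+b_t\sqrt{\theta^\top G_t\theta}.$$
The set $\mathcal J$ is obtained from $\{0,\dots,t-1\}$ by deleting at most $M$ intervals, so it has at most $n_t=(t+1)^{2M}$ possible values. For each *fixed* value, $Y_{\mathcal J}\sim\mathcal N(0,\sigma^2G_{|\mathcal J|})$. Bounding $e^{\theta\cdot Y_{\mathcal J}}$ by the sum over all possible values proves (7). The prefactor in (8) is then at most $C(t+1)^{2M}e^{\eta t/2}\lesssim e^{\eta t}$.

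*Part 3.* Write $Ax_{s-1}+f^*(z_{s-1})=Y+\xi$, where $Y\sim\mathcal N(0,\sigma^2(G_s-I))$ and $|\xi|\le b\sum_{j<s}\|A^j\|$. By (6),
$$q_s(x)\gtrsim\mathbb E\,e^{-(1+\eta)|x-Y|^2/(2\sigma^2)}.$$
The right side is a constant multiple of the centered Gaussian density with covariance
$$\sigma^2\Big(G_s-I+\frac{I}{1+\eta}\Big)\succeq\frac{\sigma^2G_s}{1+\eta}.$$
This gives the claim. ∎

Part 3 is not uniform in $s$. For growing rollouts we use the following form of the standard entropy inequality for Gaussian shifts.

**Lemma B.5.** Fix any policy and a bounded $f$. Let $F\in[0,1]$ be a function of $(z_0,\dots,z_t)$ with $\mathbb E_0F>0$, and let $d\mathbb Q=F\,d\mathbb P_0/\mathbb E_0F$. Then
$$\sqrt{\log(1/\mathbb E_fF)}\le\sqrt{\log(1/\mathbb E_0F)}+\sqrt{\mathbb E_{\mathbb Q}V},\qquad V=\sum_{j<t}\frac{|f(z_j)|^2}{2\sigma^2}.$$

*Proof.* Put $X=\sigma^{-2}\sum_{j<t}f(z_j)\cdot(x_{j+1}-Ax_j)$ and $E=\log(1/\mathbb E_0F)$. For real $a$, the likelihood ratio of $\mathbb P_{af}$ to $\mathbb P_0$ is $e^{aX-a^2V}$.

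Since $d\mathbb Q/d\mathbb P_0\le e^E$, Jensen's inequality gives $\mathbb E_{\mathbb Q}[-aX-a^2V]\le E$. Optimizing over $a>0$ yields $-\mathbb E_{\mathbb Q}X\le2\sqrt{E\,\mathbb E_{\mathbb Q}V}$. By Jensen's inequality again,
$$\log(1/\mathbb E_fF)=E-\log\mathbb E_{\mathbb Q}e^{X-V}\le E+2\sqrt{E\,\mathbb E_{\mathbb Q}V}+\mathbb E_{\mathbb Q}V.\qquad∎$$

### B.4 Upper bounds for fixed rollout length

*Proof of Theorem 5.4.* Choose $\eta$ with $(1-\eta)\kappa>(1+\eta)\alpha$. We have $|x|_t^2\ge\kappa|x|_s^2$ for all $t\ge1$. Parts 1 and 3 of Lemma B.4 therefore give $q_tq_s^{-\alpha}\lesssim e^{-|x|^2/C}$.

For measurable $h:\mathbb R^d\to[0,1]$, we have $h\le h^{2\alpha}$. By Hölder's inequality,
$$\int hq_t\le\Big(\int h^2q_s\Big)^\alpha\Big(\int(q_tq_s^{-\alpha})^{1/(1-\alpha)}\Big)^{1-\alpha}\lesssim\Big(\int h^2q_s\Big)^\alpha.\tag{9}$$
Taking $h(x)=\Delta_n(x,\pi_n(x))$ gives $\delta_{n,t}\lesssim\varepsilon_{n,s}^\alpha$ for $t\ge1$. Also $\delta_{n,0}\le\varepsilon_{n,0}^\alpha$. Lemma 5.3 and (5) complete the proof. ∎

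The upper bound of Theorem 5.5 follows from Lemma B.2 by letting $\alpha\uparrow\min\{\frac12,\kappa\}$.

*Proof of the upper bound in Theorem 5.7.* Here $G_t=tI$. Fix a small $\eta>0$, and put $\varrho^2=2\sigma^2sL(1-\eta)/(1+\eta)$.

On the ball $|x|\le\varrho$, Lemma B.4(3) gives $q_s\gtrsim N^{-(1-\eta)}$, while (6) gives $q_t\lesssim1$. Use Cauchy–Schwarz inside this ball and Lemma B.4(2) outside it. For $t\ge1$, this gives
$$\delta_{n,t}\lesssim\sqrt{N^{1-\eta}\varepsilon_{n,s}}+t^{d/2}\exp\Big(\eta t-\frac{(1-2\eta)\varrho^2}{2\sigma^2t}\Big).$$
Also $\delta_{n,0}=\sqrt{\varepsilon_{n,0}}$. Insert these bounds into Lemma 5.3 and apply (5) and Lemma B.2. For the exponential term, use $\sum_tt^{d/2}e^{-\eta t}<\infty$ and $at+a'/t\ge2\sqrt{aa'}$. We obtain
$$\mathcal S_N(T)\le L^{O(1)}\Big(N^{1-\eta/2}+Ne^{-2\sqrt{(g-2\eta)(1-2\eta)\varrho^2/(2\sigma^2)}}\Big).$$
The second term dominates for large $N$, and $\eta$ is arbitrarily small. ∎

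### B.5 Upper bound for spectral radius one

**Lemma B.6.** Let Assumption 5.2 hold and $\rho(A)=1$. Put $\alpha_t=\min\{\frac12,\kappa(s,t)\}$. Uniformly over $1\le s\le t\le L/g$, over $f^*$, over policies and over measurable $h:\mathbb R^d\to[0,1]$,
$$\mathbb E_{f^*}h(x_t)\le N^{o(1)}\big(\mathbb E_{f^*}h(x_s)^2+1/N\big)^{\alpha_t}.$$

*Proof.* Write $\varepsilon_*=\mathbb E_{f^*}h(x_s)^2$ and $\varepsilon_0=\mathbb E_0h(x_s)^2$. If $\varepsilon_0=0$, then $h$ vanishes almost everywhere and there is nothing to prove. Fix $\eta\in(0,\frac14)$ and let $\alpha=(1-2\eta)\alpha_t$.

*Step 1: comparison with the linear system at time $s$.* We have $(1-\eta)|x|_t^2\ge\alpha|x|_s^2+\eta|x|_t^2$. Apply Lemma B.4(2), and then Hölder's inequality as in (9) with the $\mathcal N(0,\sigma^2G_s)$ density in place of $q_s$. The Gaussian integrals are polynomial in $L$, so
$$\mathbb E_{f^*}h(x_t)\le N^{\eta/g}L^{O(1)}\varepsilon_0^\alpha.\tag{10}$$

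*Step 2: bridges rarely visit the cells.* Under $\mathbb P_0$ and given $x_s$, the state $x_j$ with $0<j<s$ is Gaussian with precision matrix
$$\sigma^{-2}\big(G_j^{-1}+(A^{s-j})^\top G_{s-j}^{-1}A^{s-j}\big).$$
Let $v\in\mathbb C^d$ be a unit eigenvector of $A$ with eigenvalue of modulus one. From $I\succeq vv^*$ we get $G_j\succeq jvv^*$, and so $v^*G_j^{-1}v\le1/j$. The precision matrix therefore has an eigenvalue at most $\sigma^{-2}(1/j+1/(s-j))$.

Projecting onto the corresponding eigenvector, any set of diameter $D$ has conditional probability at most $(D/\sigma)\sqrt{1/j+1/(s-j)}$. By Lemma B.3, for each $\zeta>0$,
$$\mathbb E_0\Big[\sum_{j<s}|f^*(z_j)|^2\ \Big|\ x_s\Big]\le\zeta^2s+C_\zeta\sqrt s.$$
Since $s\le L/g$ and $\zeta$ is arbitrary, the left side is $o(L)$ uniformly.

*Step 3: return to the true system.* Apply Lemma B.5 at time $s$ with $F=h(x_s)^2$. This reweighting preserves conditional laws given $x_s$, so $\mathbb E_{\mathbb Q}V=o(L)$. For large $N$,
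$$\log(1/\varepsilon_*)\le(1+\eta)\log(1/\varepsilon_0)+\eta L.$$
If $\varepsilon_0\ge1/N$, this gives $\varepsilon_0\le N^{2\eta}\varepsilon_*$. In all cases, $\varepsilon_0\le N^{2\eta}(\varepsilon_*+1/N)$. Since $\alpha\le\frac12$ and $\alpha_t-\alpha\le\eta$,
$$\varepsilon_0^\alpha\le N^{2\eta}(\varepsilon_*+1/N)^{\alpha_t}.$$
Combine this with (10). As $\eta$ is arbitrary, the claim follows. ∎

**Lemma B.7.** Let $\rho(A)=1$, $s\le t$, $s\to\infty$ and $s/t\to p\in(0,1]$. Then $\kappa(s,t)\to\kappa_m(p)$. The limit is unchanged if $G_s$ is replaced by $G_s+aI$ for a fixed $a\ge0$.

*Proof.* The minimum defining $\kappa$ is unchanged when taken over $v\in\mathbb C^d$. The Jordan decomposition gives
$$(A^\top)^jv=(A^\top)^jv_0+\sum_{|\nu|=1}\nu^jP_\nu(j),$$
where $v_0$ is the stable component and the $P_\nu$ are vector polynomials of degree less than $m$. Put $\|P\|_t^2=\int_0^t|P|^2$. By rescaling and equivalence of norms on these polynomials,
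$$\sup_{[0,t]}|P|+\int_0^t|P'|\lesssim t^{-1/2}\|P\|_t.$$

Now expand $v^*G_tv=\sum_{j<t}|(A^\top)^jv|^2$.

- The diagonal term for $\nu$ is $(1+O(1/t))\|P_\nu\|_t^2$.
- By summation by parts, the cross term for $\nu\ne\nu'$ is $O(1/t)\|P_\nu\|_t\|P_{\nu'}\|_t$.
- Cross terms with the exponentially decaying part are $O(t^{-1/2})|v_0|\|P_\nu\|_t$.

Therefore, uniformly in $v$,
$$v^*G_tv=(1+O(t^{-1/2}))\Big(\sum_{j\ge0}|(A^\top)^jv_0|^2+\sum_\nu\|P_\nu\|_t^2\Big).$$
Taking real and imaginary parts of each coordinate shows $\|P_\nu\|_s^2\ge\kappa_m(s/t)\|P_\nu\|_t^2$. Since $\kappa_m$ is continuous and at most one, $\liminf\kappa(s,t)\ge\kappa_m(p)$.

For the converse, restrict $A^\top$ to a block of size $m$ with eigenvalue $\nu$ on the unit circle. There $A^\top=\nu e^X$, with $X$ nilpotent of index $m$. Choose $v'$ with $|X^{m-1}v'|=1$, and let $P$ attain $\kappa_m(p)$. Set
$$v=\sum_{i<m}t^{-i}P^{(i)}(0)X^{m-1-i}v'.$$
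Taylor's formula gives, for $0\le j\le t$,
$$e^{jX}v=\sum_{i<m}t^{-i}P^{(i)}(j/t)X^{m-1-i}v'=P(j/t)X^{m-1}v'+O(1/t).$$
Hence $v^*G_tv\sim t\int_0^1P^2$ and $v^*G_sv\sim t\int_0^pP^2$, while $|v|=O(1)$. Both claims follow. ∎

*Proof of the upper bound in Theorem 5.6.* If $c=0$, then $E_m(c)=0$ and the bound is trivial. Let $c>0$, and split the sum over $t$ in Lemma 5.3 into three ranges.

- For $t\le s$, use $\delta_{n,t}\le\sqrt{\varepsilon_{n,t}}$.
- For $s<t\le L/g$, use Lemma B.6 with $h(x)=\Delta_n(x,\pi_n(x))$.
- The times $t>L/g$ contribute at most $H$ to the double sum.

By (5) and Lemma B.2,
$$\mathcal S_N(T_N)\le N^{o(1)}\Big(\sqrt N+\max_{s<t\le L/g}N^{1-gt/L-\kappa(s,t)}\Big),$$
with an empty maximum read as zero. Along any sequence of maximizers, pass to a subsequence with $s/t\to p$. Then $p\ge c>0$ and $gt/L\to c/p$. Lemma B.7 gives $\kappa(s,t)\to\kappa_m(p)$, which proves the bound. ∎

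### B.6 Lower bounds

**Lemma B.8.** Let Assumption 5.2 hold. Fix $\tau^2>a_0$, $\eta\in(0,1)$ and $C_0>0$. Put
$$\hat G=G_s+\frac{\tau^2}{2\sigma^2}I,\qquad \hat\kappa=\min_{v\ne0}\frac{v^\top\hat Gv}{v^\top G_tv}.$$

1. $\mathcal R_N(T)\gtrsim\sqrt{N/T}$.
2. $\mathcal R_N(1)\gtrsim N$.
3. If $N$ is large, $1\le T,t\le C_0L$ and $\hat\kappa\le C_0$, then $\mathcal R_N(T)\ge L^{-C}\gamma^tN^{1-(1+\eta)^2\hat\kappa}$.

*Proof.* We use Le Cam's two-point method. A superscript $(1)$ denotes the first coordinate, and $\mathbf e_1$ the first unit vector.

*Step 1: the instances.* Let $W(x)=\frac14\sin x^{(1)}$ and $\bar W(x)=\mathbb EW(x+w)=e^{-\sigma^2/2}W(x)$. All three parts use the reward
$$r(x,u)=\tfrac12+W(x)-\gamma\bar W(Ax)\in[0,1].$$

Call $y$ *aligned* if $(Ay)^{(1)}\in2\pi\mathbb Z$. Every point is within a constant distance of an aligned point. For aligned $y$, let $\mathcal B$ be the ball around $y$ of radius $\min\{\tau,1/(2+2\|A\|)\}$. Define
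$$\phi_y(x)=e^{-|x-y|^2/(2\tau^2)},\qquad \psi(u)=u^{(1)}e^{-|u|^2/(2\tau^2)},\qquad f_\pm=\pm\varepsilon\,\phi(x)\psi(u)\,\mathbf e_1.$$
Here either $\phi=\phi_y$, or $|y|\ge2\tau$ and $\phi=\phi_y-\phi_{-y}$. In both cases $|\phi|\le1$, and $\phi\ge\frac12$ on $\mathcal B$.

The Fourier transform of $\phi_y\psi$ has modulus at most $C|\omega|e^{-\tau^2|\omega|^2/2}$. Its squared RKHS norm is therefore at most
$$C\int\frac{|\omega|^2e^{-\tau^2|\omega|^2}}{S(\omega)}\,d\omega.$$
This is finite because $\tau^2>a_0$, and it does not depend on $y$. So $f_\pm$ satisfy Assumption 5.1 for all $\varepsilon$ below a positive constant.

*Step 2: the cost of a wrong action.* By telescoping, the value of any policy started at $x$ under $f_\pm$ is
$$\frac H2+W(x)+\mathbb E\sum_{j\ge0}\gamma^{j+1}\big[\bar W(Ax_j+f_\pm(z_j))-\bar W(Ax_j)\big].$$
Hence the optimal values satisfy $|V_\pm^*-H/2-W|\le H\varepsilon/4$. Gaussian smoothing turns a function bounded by $a$ into one with partial derivatives bounded by $a/\sigma$. Thus
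$$\frac{\partial}{\partial v^{(1)}}\mathbb EV_\pm^*(v+w)\ge\frac14e^{-\sigma^2/2}\cos v^{(1)}-\frac{H\varepsilon}{4\sigma}.$$

If $x\in\mathcal B$ and $|v-Ax|\le\varepsilon\le\frac12$, then $v^{(1)}$ is within distance one of $2\pi\mathbb Z$. For small $\varepsilon$, the derivative is then bounded below by a positive constant. Comparing with the action $\pm\mathbf e_1$ shows that, under $f_\pm$, every action with $\pm u^{(1)}\le0$ has optimality gap $\gtrsim\varepsilon$ on $\mathcal B$.

The loss of a policy is the expected discounted sum of its optimality gaps. So under $f_\pm$,
$$J(\pi^*)-J(\pi)\gtrsim\varepsilon\gamma^t\,\mathbb P^\pi_{f_\pm}(\mathcal E_\pm),\qquad \mathcal E_\pm=\{x_t\in\mathcal B,\ \pm u_t^{(1)}\le0\}.\tag{11}$$

*Step 3: testing.* Let $q=\mathbb P_0(x_t\in\mathcal B)$, which does not depend on the policy. Suppose that
$$t\varepsilon^2\log(2/q)\le C,\qquad \frac{N\varepsilon^2}{2\sigma^2}\sum_{j\le s}\mathbb E_0\phi(x_j)^2\le\frac18.\tag{12}$$
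For every policy, one of the two signs satisfies $\mathbb P_0^\pi(\mathcal E_\pm)\ge q/2$. For that sign, apply Lemma B.5 with $F$ the indicator of $\mathcal E_\pm$ and $V\le t\varepsilon^2/(2\sigma^2)$. The first condition in (12) gives $\mathbb P_{f_\pm}^\pi(\mathcal E_\pm)\gtrsim q$.

Let $\mathbf P_0$ and $\mathbf P_\pm$ be the laws of an agent's whole interaction under $0$ and $f_\pm$. By the chain rule, the second condition in (12) gives $\mathrm{KL}(\mathbf P_0\|\mathbf P_\pm)\le\frac18$. By Pinsker's inequality, both total variation distances are at most $\frac14$.

Let $\mathcal A_n$ be the event that the agent's policy satisfies $\mathbb P_0^{\pi_n}(\mathcal E_+)\ge q/2$. Then $\mathbf P_+(\mathcal A_n)+\mathbf P_-(\mathcal A_n^c)\ge\frac12$. Summing (11) over episodes and both signs shows that (12) implies
$$\mathcal R_N(T)\gtrsim N\varepsilon\gamma^tq.\tag{13}$$

*Step 4: parameters.* For part 1, take $y=0$, $\phi=\phi_0$, $t=1$, and $\varepsilon$ a small multiple of $(NT)^{-1/2}$.

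For part 2, fix an aligned $y$ with $|y|\ge2\tau$. Take $\phi=\phi_y-\phi_{-y}$, $t=1$, and $\varepsilon$ a small constant. Since $\phi(0)=0$, the sum in (12) vanishes.

For part 3, note that $\hat\kappa$ is also the minimum of $|x|_t^2/(x^\top\hat G^{-1}x)$. So we can choose $y_0$ with
$$y_0^\top\hat G^{-1}y_0=2\sigma^2(1+\eta)L,\qquad |y_0|_t^2=2\sigma^2(1+\eta)\hat\kappa L.$$
Let $y$ be an aligned point within constant distance of $y_0$, and take $\phi=\phi_y$ and $\varepsilon=1/L$. For $j\le s$, a Gaussian integral and $G_j\preceq G_s$ give
$$\mathbb E_0\phi_y(x_j)^2\le e^{-y^\top\hat G^{-1}y/(2\sigma^2)}\le N^{-1-\eta}e^{O(\sqrt L)}.$$
This verifies the second condition in (12) for large $N$.

On $\mathcal B$ we have $|x|_t^2\le(1+\eta)|y_0|_t^2+C$. Hence $q\ge L^{-C}N^{-(1+\eta)^2\hat\kappa}$. In particular $\log(2/q)=O(L)$, which verifies the first condition. Now apply (13). ∎

*Proof of the lower bound in Theorem 5.5.* Apply Lemma B.8(3) with fixed $t$. Since $G_t\succeq I$, we have $\hat\kappa\le\kappa(s,t)+\tau^2/(2\sigma^2)$. In the resulting exponent, let $t\to\infty$, $\tau^2\downarrow a_0$ and $\eta\downarrow0$. Combine this with Lemma B.8(1). ∎

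*Proof of the lower bound in Theorem 5.6.* Let $c>0$, fix $p\in(0,1]$, and take $t=\lceil s/p\rceil$. Then $\gamma^t=N^{-c/p+o(1)}$, and $\hat\kappa\to\kappa_m(p)$ by Lemma B.7. Since $p$ and $\eta$ are arbitrary, parts 1 and 3 of Lemma B.8 give $\mathcal R_N(T_N)\ge N^{1-E_m(c)-o(1)}$.

We have $\kappa_m(p)\le\kappa_1(p)=p$, so $E_m(c)\le E_1(c)=\min\{\frac12,2\sqrt c\}$. This gives the formula for $A=I$. It also settles the case $c=0$, by monotonicity of $\mathcal R_N$ in $T$. Finally, $E_m(c)=\frac12$ exactly when $c\ge p(\frac12-\kappa_m(p))$ for all $p$, that is, when $c\ge c_m$. ∎

*Proof of the lower bound in Theorem 5.7.* Here $\hat\kappa=\hat s/t$, with $\hat s=s+\tau^2/(2\sigma^2)$. Lemma B.8(3) with $t=\lceil\sqrt{\hat sL/g}\,\rceil$ gives
$$\mathcal R_N(T)\ge N\exp\Big(-\big(1+(1+\eta)^2+o(1)\big)\sqrt{g\hat sL}\Big).$$
Let $\eta\downarrow0$ and $\tau^2\downarrow\ell^2/2$. ∎
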